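\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\IN}{\mathrm{in}}
\newcommand{\OUT}{\mathrm{out}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tr}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}
\title{Uniform Convergence of Two-level Time Domain Decomposition Algorithms\\ for Linear Parabolic Problems with Distributed Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu and Wang proved that the non-overlapping additive and multiplicative Schwarz algorithms in time converge for a parabolic optimality system on two subdomains. The rates obtained since then for these algorithms deteriorate as the subdomains shrink or the regularization parameter tends to zero. We show that one Galerkin coarse correction, with two exponentials per subdomain, removes both defects. We treat linear tracking problems with unconstrained control, with control and observation on the whole domain, discretized in space and continuous in time. Subdomain and coarse problems are solved exactly. For every constant symmetric positive semidefinite spatial operator, $k$ iterations reduce the error to at most $2\cdot 6^{-k}$ times its initial size in the additive case, and to at most $2\cdot(2/5)^k$ times in the multiplicative case. This holds for all partitions, final times, spatial meshes and regularization parameters. The factor $1/6$ cannot be replaced by a number below $5/46$. For coercive operators that are nonsymmetric and time-dependent, we prove uniform contraction with a piecewise polynomial coarse space. Here the degree must be large, and the variation of the operator on a coarse cell small, in terms of the ellipticity ratio alone.
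\end{abstract}
\end{frontmatter}

\section{Introduction}

Optimal control of heat conduction and other diffusive processes leads to a state equation that runs forward in time, coupled to an adjoint equation that runs backward. The coupling rules out time stepping, so a one-shot solver must handle the whole time interval at once. Time domain decomposition \cite{Hei,BS} replaces this large problem by independent problems on short intervals, which exchange end-point values. Its usefulness depends on how many exchanges are needed. Ideally this number should not grow with the number $K$ of subdomains, with the spatial resolution, or as the regularization parameter $\gamma$ tends to zero.

Liu and Wang \cite[Theorems 4.1 and 4.2]{LW} proved that the additive and multiplicative Schwarz algorithms with no overlap (ASN and MSN) converge for the semi-discrete heat equation when $K=2$. Their theorems give no rate. They also proposed two-level algorithms with a discontinuous piecewise linear coarse space, whose scalability they observed numerically. Rates for two subdomains, including optimized and relaxed variants, are due to Gander and Kwok \cite{GK}, Kwok \cite{Kw}, and Gander and Lu \cite{GL}. For many subdomains of equal length, Lu and Vanzan \cite{LV} recently bounded the spectral radius of one-level ASN by a number below one that does not depend on $K$. They assume a constant diagonalizable operator with positive eigenvalues. Their bound tends to one when either the subdomain length or $\gamma$ tends to zero.

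The closest two-level results concern ParaOpt \cite{GKS}, a parareal method for optimality systems. As we shall see, two-level ASN acts on interface values as ParaOpt with a particular coarse propagator. For tracking problems with equal subintervals and a constant symmetric positive definite operator, Bouillon, Samaey and Meerbergen \cite[Theorem 3.10]{BSM} bounded the spectral radius of ParaOpt independently of $K$. With exact fine solves and one coarse implicit Euler step, their bound is always below one, but it tends to one as $\gamma\to0$. Higher-order propagators are studied in \cite{KST}. Robustness in $\gamma$ is available for solvers of a different kind, such as the Schur complement preconditioners of \cite{PSW}.

In this paper we replace the convergence statement of \cite{LW} by a rate that is uniform in all parameters. No such rate holds for one-level ASN, so we add a coarse correction. The coarse space has the same dimension as in \cite{LW}, but is spanned on each subdomain by $e^{\pm t/\sqrt\gamma}$. For constant symmetric positive semidefinite operators and arbitrary partitions, the convergence factor is at most $1/6$ for ASN and $2/5$ for MSN (Theorem \ref{thm:main}). These are norm estimates that hold at every iteration. For the same operators, the piecewise linear space gives ASN the factor $2/5$, provided no subdomain is longer than $2\sqrt\gamma$ (Theorem \ref{thm:lin}). We then dispense with diagonalization. For coercive, nonsymmetric, time-dependent operators, ASN and two-color MSN contract uniformly in $K$ and $\gamma$, if the coarse polynomial degree is large and the operator varies little on each coarse cell (Theorem \ref{thm:gen}). Both requirements depend only on the ellipticity ratio. As in the analysis of \cite{LW}, time is kept continuous and all subproblems are solved exactly.

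Several ingredients come from earlier work. Discontinuous coarse spaces were advocated in \cite{GHS}, and our variational form is that of discontinuous Galerkin time stepping \cite{Th}. Exponential fitting and boundary layer elements are standard for singularly perturbed problems \cite{RST}. Lemma \ref{lem:red} extends the parareal convergence criterion of Gander and Vandewalle \cite{GV} to forward-backward systems on unequal subdomains.

The paper has the following structure. Section \ref{sec:opt} states the problem, and Section \ref{sec:hyb} gives a formulation with many subdomains. Section \ref{sec:two} defines the algorithms and analyzes them for symmetric operators. General operators are treated in Section \ref{sec:gen}. Section \ref{sec:ex} contains two examples that give lower bounds, and Section \ref{sec:con} concludes.

\section{The Optimization Problem and its Semi-discretization}\label{sec:opt}

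Let $X$ be a finite-dimensional real space of spatial grid functions, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. The same symbols are used on products of $X$. No constant below depends on $\dim X$. Let $A(t)$ be a bounded measurable family of operators on $X$ with $(A(t)v,v)\ge0$. The case studied in \cite{LW} is $A=-\Delta_h$. Given $f,y_d\in L^2(0,T;X)$ and $\gamma>0$, we minimize
\[
\frac12\int_0^T|y-y_d|^2+\frac\gamma2\int_0^T|u|^2
\quad\text{subject to}\quad -y'-Ay=f+u,\quad y(0)=y_0 .
\]
The optimal control is $u=p/\gamma$, where $p'-A^\top p+y=y_d$ and $p(T)=0$. Put $\sigma=\gamma^{-1/2}$, $q=\sigma p$ and $w=(y,q)$. The optimality system becomes
\begin{equation}\label{opt}
Lw:=\bigl(y'+Ay+\sigma q,\ -q'+A^\top q-\sigma y\bigr)=F:=-(f,\sigma y_d),
\qquad y(0)=y_0,\quad q(T)=0 .
\end{equation}
Let $\Theta(y,q)=(q,-y)$. Every $w\in H^1$ satisfies, pointwise in time,
\begin{equation}\label{id}
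(Lw,w)=\tfrac12\bigl(|y|^2-|q|^2\bigr)'+(Ay,y)+(Aq,q),\qquad
(Lw,\Theta w)=(y,q)'+\sigma|w|^2 ,
\end{equation}
where $(y,q)'$ is the derivative of the inner product. Both identities are used in \cite{LW}.

\section{A Hybrid Formulation with Many Subdomains}\label{sec:hyb}

Let $0=T_0<\dots<T_K=T$. The subdomains are $I_j=(T_{j-1},T_j)$, with lengths $H_j$. Each subdomain is divided into finitely many intervals, called \emph{cells}. Except in Section \ref{sec:gen}, each subdomain is a single cell. A \emph{broken function} is a pair $w=(y,q)$ that belongs to $H^1$ on each cell. We extend it by zero outside $(0,T)$.

On a cell $(t_l,t_r)$ define the inflow, the outflow, and the outflow received from the neighbors by
\[
w_\IN=\bigl(y(t_l^+),q(t_r^-)\bigr),\qquad
w_\OUT=\bigl(y(t_r^-),q(t_l^+)\bigr),\qquad
\Pi w_\OUT=\bigl(y(t_l^-),q(t_r^+)\bigr).
\]
The same symbols denote the vectors of these values over all cells. The linear map $\Pi$ permutes entries and sets two of them to zero, so $\|\Pi\|\le1$. Write $\Pi=\Pi_D+\Pi_\Gamma$, where $\Pi_D$ exchanges values within subdomains and $\Pi_\Gamma$ exchanges values between them. With derivatives taken cell by cell, set
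\begin{align*}
B(w,\phi)&=\int_0^T(Lw,\phi)+(w_\IN-\Pi w_\OUT,\phi_\IN),\\
B_D(w,\phi)&=\int_0^T(Lw,\phi)+(w_\IN-\Pi_D w_\OUT,\phi_\IN).
\end{align*}
For every broken $\phi=(\phi_1,\phi_2)$, the solution of \eqref{opt} satisfies
\[
B(w,\phi)=\mathcal F(\phi):=\int_0^T(F,\phi)+(y_0,\phi_1(0^+)).
\]

Let $[w]^2$ be the sum of the squared jumps of $w$ at all cell ends, including $0$ and $T$. Let $[w]_D^2=\sum_j[w1_{I_j}]^2$. The entries of $w_\IN-\Pi w_\OUT$ are distinct jumps, and so are those of $w_\OUT-\Pi^\top w_\IN$. Hence
\begin{equation}\label{jump}
|w_\IN-\Pi w_\OUT|\le[w],\qquad |w_\OUT-\Pi^\top w_\IN|\le[w],
\end{equation}
and likewise for $\Pi_D$ and $[w]_D$.

\begin{lemma}\label{lem:coer}
Every broken function satisfies
\[
B(w,w)=\int_0^T\bigl((Ay,y)+(Aq,q)\bigr)+\tfrac12[w]^2,\qquad
B(w,\Theta w)=\sigma\int_0^T|w|^2 .
\]
The same identities hold for $B_D$ with $[w]_D$.
\end{lemma}
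\begin{proof}
Integrate \eqref{id} over each cell. The end-point terms in $B(w,w)$ add up to
\[
\tfrac12|w_\IN|^2+\tfrac12|w_\OUT|^2-(\Pi w_\OUT,w_\IN)=\tfrac12[w]^2 .
\]
The end-point terms in $B(w,\Theta w)$ on one cell are $(y(t_r^-),q(t_r^+))-(y(t_l^-),q(t_l^+))$, and their sum telescopes to zero. For $B_D$, apply this argument to each $I_j$.
\end{proof}

In particular, the homogeneous problems have only the zero solution. Thus \eqref{opt}, the subdomain problems with prescribed inflow, and the Galerkin problems below are uniquely solvable.

\section{Two-level Time Domain Decomposition Algorithms with Convergence Analysis}\label{sec:two}

On each cell choose a finite-dimensional space $W$ of real $H^1$ functions of time. Let $\W$ consist of the broken functions that lie in $W\otimes X^2$ on each cell. The initial iterate $w^0$ solves $Lw^0=F$ on each $I_j$ with arbitrary interface data. An iteration has two steps.
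\begin{enumerate}
\item Find $c\in\W$ such that $\widetilde w=w^k+c$ satisfies $B(\widetilde w,\phi)=\mathcal F(\phi)$ for all $\phi\in\W$.
\item On each $I_j$ solve $Lw^{k+1}=F$ with
\[
y^{k+1}(T_{j-1}^+)=y^\star(T_{j-1}^-),\qquad q^{k+1}(T_j^-)=q^\star(T_j^+).
\]
At $t=0$ and $t=T$ the data of \eqref{opt} are used instead.
\end{enumerate}
For ASN we take $w^\star=\widetilde w$, so that the subdomain problems are independent. For MSN the subdomains are visited in a prescribed order. A value is taken from $w^{k+1}$ if that neighbor has been visited, and from $\widetilde w$ otherwise. The choice $\W=\{0\}$ gives the one-level algorithms of \cite{LW}. We write $e^k=w^k-w$, so that
\[
|e^k|^2=|y^k-y|^2+\gamma^{-1}|p^k-p|^2 .
\]

In the rest of this section, $A$ is constant, symmetric and positive semidefinite. The space $W$ is either the \emph{fitted space} $\operatorname{span}\{e^{\sigma t},e^{-\sigma t}\}$ or the \emph{linear space} $\operatorname{span}\{1,t\}$.

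\subsection{Reduction to one subdomain}

In an orthonormal eigenbasis of $A$ the algorithms decouple, so we may take $X=\mathbb R$ and $A=\lambda$. We assume $\lambda>0$. The error estimates extend to $\lambda=0$ by continuity, with $k$ and the initial inflow errors held fixed. Map $I_j$ onto $(0,2)$ and set
\[
a=\lambda H_j/2,\qquad b=\sigma H_j/2,\qquad \kappa=\sqrt{a^2+b^2}.
\]
Represent a pair $(y,q)$ by the complex function $z(x)=y(x)+iq(2-x)$. Its inflow and outflow become $z(0)$ and $z(2)$, and $L$ becomes
\[
\mathcal Lz(x)=z'(x)+az(x)-ibz(2-x).
\]
This operator is complex linear. Hence the solution of $\mathcal Lz=0$ with inflow $g\in\mathbb C$ has outflow $s_jg$ for some $s_j\in\mathbb C$. Both choices of $W$ are invariant under $x\mapsto2-x$. The local Galerkin problem with datum $g$ is therefore to find $c\in W+iW$ with
\begin{equation}\label{loc}
\mathcal B(c,v):=\int_0^2(\mathcal Lc)\,v+c(0)v(0)=g\,v(0)\qquad\text{for all }v\in W .
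\end{equation}
Its outflow is $c(2)=\hat s_jg$ for some $\hat s_j\in\mathbb C$.

Let $S=\operatorname{diag}(s_j)$, $\hat S=\operatorname{diag}(\hat s_j)$ and $\Delta=S-\hat S$. Put $g^k=e^k_\IN$ and $\tilde g=\Pi(e^k+c)_\OUT$, where $c$ is the coarse correction. Since $Le^k=0$, the equation $B(e^k+c,\phi)=0$ says that $c$ solves the local Galerkin problems with data $\tilde g-g^k$. Thus $(e^k+c)_\OUT=Sg^k+\hat S(\tilde g-g^k)$, that is,
\begin{equation}\label{rec}
\tilde g=\Pi\bigl(\hat S\tilde g+\Delta g^k\bigr).
\end{equation}
For ASN we have $g^{k+1}=\tilde g$, and \eqref{rec} has the form of the ParaOpt iteration \cite{GKS,BSM}.

\begin{lemma}\label{lem:red}
Let $\tau\ge0$, $R=\sqrt{1+\tau^2}$ and $d(\zeta)=R-|\zeta-i\tau|$. Suppose that $\rho<1$, and that $d(\hat s_j)>0$ and $|s_j-\hat s_j|\le\rho\,d(\hat s_j)$ for all $j$. Then ASN satisfies
\[
\int_0^T|e^k|^2\le2\,\frac{1+\rho}{1-\rho}\,\rho^{2k}\int_0^T|e^0|^2 .
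\]
If $\tau=0$, MSN satisfies the same estimate with $\rho^{2k}$ replaced by $(2\rho/(1-\rho))^{2k}$.
\end{lemma}
\begin{proof}
Put $d_j=d(\hat s_j)$ and $\|g\|_d^2=\sum_jd_j|g_j|^2$. We first show that
\begin{equation}\label{key}
\xi=\Pi o,\quad o=\hat S\xi+\Delta\eta\qquad\Longrightarrow\qquad\|\xi\|_d\le\rho\|\eta\|_d .
\end{equation}
Here $\xi_j=\Re o_{j-1}+i\Im o_{j+1}$ with $o_0=o_{K+1}=0$. Hence $|\xi|\le|o|$, and $\sum_j\Im(\bar\xi_jo_j)$ telescopes to zero. It follows that $R^2|\xi|^2\le|o-i\tau\xi|^2$. By the Cauchy--Schwarz inequality,
\[
|o_j-i\tau\xi_j|^2\le\bigl((R-d_j)|\xi_j|+\rho d_j|\eta_j|\bigr)^2
\le R\bigl((R-d_j)|\xi_j|^2+\rho^2d_j|\eta_j|^2\bigr).
\]
Summing over $j$ proves \eqref{key}. By \eqref{rec}, $\|\tilde g\|_d\le\rho\|g^k\|_d$.

For MSN, let $\Pi_1$ be the part of $\Pi$ that delivers values from subdomains visited earlier. Then
\[
g^{k+1}-\tilde g=\Pi_1\bigl(Sg^{k+1}-\hat S\tilde g-\Delta g^k\bigr)
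=\Pi_1\bigl(\hat S(g^{k+1}-\tilde g)+\Delta(g^{k+1}-g^k)\bigr).
\]
For $\tau=0$ the proof of \eqref{key} uses only $|\xi|\le|o|$, so it applies to $\Pi_1$. We obtain $\|g^{k+1}\|_d\le\rho\|g^k\|_d+\rho\|g^{k+1}-g^k\|_d$, and hence $\|g^{k+1}\|_d\le\frac{2\rho}{1-\rho}\|g^k\|_d$.

It remains to compare norms. If $Le=0$ on $I_j$ with inflow $g$, then \eqref{id} gives
\[
(1-|s_j|^2)|g|^2=2\lambda\int_{I_j}|e|^2,\qquad(\Im s_j)|g|^2=\sigma\int_{I_j}|e|^2 .
\]
Therefore $(R^2-|s_j-i\tau|^2)|g|^2=2(\lambda+\tau\sigma)\int_{I_j}|e|^2$. In particular $R+|s_j-i\tau|\in[R,2R]$, and division by this number yields
\[
\frac{\lambda+\tau\sigma}{R}\int_{I_j}|e|^2\le d(s_j)|g|^2\le2\,\frac{\lambda+\tau\sigma}{R}\int_{I_j}|e|^2 .
\]
Since $(1-\rho)d_j\le d(s_j)\le(1+\rho)d_j$, the lemma follows.
\end{proof}

\subsection{The local Galerkin error}

We drop the index $j$. The solution of $\mathcal Lz=0$, $z(0)=1$ is $z(x)=y(x)+iq(2-x)$ with
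\begin{equation}\label{exact}
y(x)=\frac{\kappa\cosh\kappa(2-x)+a\sinh\kappa(2-x)}{\kappa\cosh2\kappa+a\sinh2\kappa},\qquad
q(x)=\frac{b\sinh\kappa(2-x)}{\kappa\cosh2\kappa+a\sinh2\kappa}.
\end{equation}
Both functions are nonnegative, $y'=-ay-bq$, and the denominator is at least $(\kappa+a)e^{2\kappa}/2$. Thus
\begin{equation}\label{yq}
y(x)\le e^{-ax},\qquad y(x)\le e^{-\kappa x}+e^{-2\kappa}e^{-\kappa(2-x)},\qquad
q(x)\le\frac{b}{\kappa+a}e^{-\kappa x}.
\end{equation}

Put $\beta=b$ for the fitted space and $\beta=0$ for the linear space. Formulas at $\beta=0$ are understood as limits. A basis of $W$ is
\[
\varphi_e(x)=\frac{\cosh\beta(x-1)}{\cosh\beta},\qquad\varphi_o(x)=\frac{\sinh\beta(x-1)}{\sinh\beta}.
\]
Let $m=\int_0^2\varphi_e^2$, $n=\int_0^2\varphi_o^2$ and $\nu=2\beta/\sinh2\beta$. Direct integration and $|\varphi_o|\le\varphi_e\le1$ give
\begin{equation}\label{mn}
\int_0^2\varphi_o'\varphi_e=\beta m\coth\beta=1+\nu,\qquad
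\int_0^2\varphi_e'\varphi_o=\beta n\tanh\beta=1-\nu,\qquad 0<n\le m\le2 .
\end{equation}
In particular $\beta^2mn=1-\nu^2$. With $h(\zeta)=\sinh\zeta/\zeta$, define
\[
\Psi(x)=h(2\beta)h(\beta x)-h(\beta(2-x)),\qquad G(x)=\frac{x(2-x)}2\,\frac{\Psi(x)}{\Psi(2)} .
\]
For $\beta=0$ this kernel is $G_0(x)=x^2(2-x)/4$.

\begin{lemma}\label{lem:loc}
Let $\mu=a-ib$, $D=(1+\mu m)(1+\bar\mu n)+\nu^2$ and $N=2\nu+\bar\mu n-\mu m$. Then $\hat s=N/D$ and $s-\hat s=\vartheta Q$, where
\[
\vartheta=\frac{(\kappa^2-\beta^2)mn}{D},\qquad
Q=(\kappa^2-\beta^2)\int_0^2\bigl(G(x)y(x)+iG(2-x)q(x)\bigr)\,dx .
\]
\end{lemma}
\begin{proof}
Insert $c=\alpha_1\varphi_e+\alpha_2\varphi_o$ in \eqref{loc} with $g=1$. By \eqref{mn},
\[
(1+\mu m)\alpha_1+\nu\alpha_2=1,\qquad-\nu\alpha_1+(1+\bar\mu n)\alpha_2=-1 .
\]
Solving gives $c(2)=\alpha_1+\alpha_2=N/D$ and $1-c(0)=1-\alpha_1+\alpha_2=\vartheta$.

Let $P$ be the $L^2$ projection onto $W+iW$, let $v=z-Pz$, and let $\check z(x)=z(2-x)$. Extend $\mathcal B$ bilinearly. Integration by parts and $\mathcal Lz=0$ give $\mathcal B(c,\check z)=c(2)$. Since $\mathcal Lc\in W+iW$ and $P$ commutes with the reflection,
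\[
\hat s=\mathcal B(c,P\check z)+\mathcal B(c,\check z-P\check z)=(Pz)(2)+c(0)v(2).
\]
As $s=z(2)$, we get $s-\hat s=\vartheta\,v(2)$.

The kernel satisfies $G(0)=G'(0)=G(2)=0$ and $G'(2)=-1$. For $\beta>0$ it is a combination of $(2-x)\sinh\beta x$ and $x\sinh\beta(2-x)$, and for $\beta=0$ it is a cubic. Hence $G''-\beta^2G$ lies in $W$ and is orthogonal to $v$. Two integrations by parts give $v(2)=\int_0^2G\,(v''-\beta^2v)$. Finally $v''-\beta^2v=(\kappa^2-\beta^2)z$, so $v(2)=Q$.
\end{proof}

The next lemma bounds the kernel uniformly in $\beta$.

\begin{lemma}\label{lem:ker}
For $\beta\ge0$ and $0\le x\le2$ we have $0\le G(x)\le G_0(x)$ and $G(2-x)\le xe^{-\beta x}$. Moreover, for all $a>0$,
\begin{equation}\label{Q0}
Q_0(a):=a^2\int_0^2G_0(x)e^{-ax}\,dx\le\frac2{15}\,\frac{a+1}a .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\beta>0$. All derivatives of $h$ are nonnegative on $[0,\infty)$. Hence $\Psi$ increases from $\Psi(0)=0$, which gives $G\ge0$, and $\Psi'''\ge0$. Also $\zeta h'(\zeta)\le h(\zeta)^2-1$, because comparing the coefficients of $\zeta^{2l}$ reduces this to $l(2l+2)\le4^l$. With $\zeta=2\beta$ we obtain $\Psi'(0)\le\Psi(2)/2$. Thus $\chi(x)=\Psi(x)-x\Psi(2)/2$ has a convex derivative and $\chi'(0)\le0$. It is therefore first nonincreasing and then nondecreasing. Since $\chi(0)=\chi(2)=0$, we have $\chi\le0$, which means $G\le G_0$.

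The inequality $h(2\beta)h(\beta(2-x))\ge h(\beta x)$ gives $\Psi(x)/\Psi(2)\le h(\beta x)/h(2\beta)$. Hence
\[
G(2-x)\le x\,\frac{\sinh\beta(2-x)}{\sinh2\beta}\le xe^{-\beta x}.
\]

Integration gives $a^2Q_0(a)=a-\frac32+e^{-2a}(a^2+2a+\frac32)$. With $\zeta=2a$, inequality \eqref{Q0} is equivalent to
\[
15(\zeta^2+4\zeta+6)\le2e^\zeta(\zeta^2-13\zeta+45)=2\sum_{l\ge0}(l-5)(l-9)\frac{\zeta^l}{l!}.
\]
The series begins with $90+64\zeta+21\zeta^2$, which dominates the left side. For $\zeta\le6$ the remaining terms add up to at least
\[
4\zeta^3+\frac{5\zeta^4}{12}-\frac{\zeta^6}{120}-\frac{\zeta^7}{630}-\frac{\zeta^8}{6720}
\ge\zeta^4\Bigl(\frac23+\frac5{12}-\frac3{10}-\frac{12}{35}-\frac{27}{140}\Bigr)\ge0 .
\]
For $\zeta\ge6$, use $\zeta^2-13\zeta+45\ge11/4$ and $e^{-\zeta}(\zeta^2+4\zeta+6)\le66e^{-6}<11/30$.
\end{proof}

\subsection{Uniform convergence}

Let $\|e\|$ denote either $(\int_0^T|e|^2)^{1/2}$ or $(\int_0^T|A^{1/2}e|^2)^{1/2}$, with $A^{1/2}$ acting on both components. For $A=-\Delta_h$, the second is the $L^2$ norm of the discrete gradient.

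\begin{theorem}\label{thm:main}
Let $A$ be constant, symmetric and positive semidefinite, and let $W=\operatorname{span}\{e^{t/\sqrt\gamma},e^{-t/\sqrt\gamma}\}$ on each subdomain. For all $\gamma>0$, all $T>0$, all partitions of $(0,T)$ and all $k\ge0$,
\[
\|e^k\|\le2\,(1/6)^k\,\|e^0\|\quad\text{for two-level ASN},\qquad
\|e^k\|\le2\,(2/5)^k\,\|e^0\|\quad\text{for two-level MSN}.
\]
The second estimate holds for every ordering of the subdomains.
\end{theorem}
\begin{proof}
We verify the hypotheses of Lemma \ref{lem:red} with $\tau=0$ and $\rho=1/6$. This suffices, because $2(1+\rho)/(1-\rho)<4$ and $2\rho/(1-\rho)=2/5$, and the estimates for the single eigenvalues can be summed with weights $1$ or $\lambda$.

Here $\beta=b$. Put
\[
u=am,\qquad v=an,\qquad\xi=u-v\ge0,\qquad\delta=b(m-n),\qquad Z=v(u+2).
\]
By \eqref{mn}, $0\le\delta\le bm\le2$ and $(bn)^2\le b^2mn\le1$. Using $b^2mn=1-\nu^2$ in Lemma \ref{lem:loc}, we find
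\[
\vartheta=\frac{uv}D,\qquad D=Z+2+\xi-i\delta,\qquad|N|^2=4-4\nu\xi+\xi^2+\delta^2\le4+\xi^2+\delta^2 .
\]
We claim that $|D|\ge Z+|N|$. These formulas give
\begin{equation}\label{DN}
|D|^2-(Z+|N|)^2\ge4\xi-2Z\bigl(|N|-2-\xi\bigr).
\end{equation}
If $\delta^2\le4\xi$, then $|N|\le2+\xi$ and the claim holds. Otherwise $v\delta=bn\xi\le\xi<\delta^2/4\le1$, so $v<1/2$ and $u<3/2$. Since $|N|-2-\xi\le\delta^2/4$, the term subtracted in \eqref{DN} is at most $(u+2)\delta(v\delta)/2\le7\xi/2$. The claim again holds. Consequently $1-|\hat s|\ge Z/|D|>0$, and $u\le2a$ gives
\begin{equation}\label{eta}
\frac{|\vartheta|}{1-|\hat s|}\le\frac u{u+2}\le\frac a{a+1}.
\end{equation}

Next we bound $Q$. Let $\psi=b/(\kappa+a)\in(0,1)$, so that $b/\kappa=2\psi/(1+\psi^2)$. By \eqref{yq} and Lemma \ref{lem:ker},
\[
0\le\Re Q\le Q_0(a)\le\frac2{15}\,\frac{a+1}a,\qquad
0\le\Im Q\le\frac{a^2\psi}{(\kappa+b)^2}=\psi\Bigl(\frac{1-\psi}{1+\psi}\Bigr)^2\le\frac1{10}.
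\]
For $\psi\le1/2$, the last inequality follows from
\[
(1+\psi)^2-10\psi(1-\psi)^2=(1-4\psi)^2+5\psi^2(1-2\psi).
\]
For $\psi\ge1/2$, it follows from $\psi(1-\psi)^2\le1/8$ and $(1+\psi)^2\ge9/4$. Together with \eqref{eta}, these bounds give
\[
\Bigl(\frac{|s-\hat s|}{1-|\hat s|}\Bigr)^2\le\Bigl(\frac2{15}\Bigr)^2+\Bigl(\frac1{10}\Bigr)^2=\frac1{36}.\qedhere
\]
\end{proof}

As $H_j/\sqrt\gamma\to0$, the fitted space tends to the linear space used in \cite{LW}. For that space we use Lemma \ref{lem:red} with $\tau>0$.

\begin{theorem}\label{thm:lin}
Let $A$ be constant, symmetric and positive semidefinite, and let $W=\operatorname{span}\{1,t\}$ on each subdomain. If $H_j\le2\sqrt\gamma$ for all $j$, then two-level ASN satisfies $\|e^k\|\le3\,(2/5)^k\|e^0\|$ for all $k\ge0$.
\end{theorem}
\begin{proof}
We apply Lemma \ref{lem:red} with $\rho=2/5$ and $\tau=\sigma/\lambda=b/a$, so that $R=\kappa/a$. Now $m=2$, $n=2/3$ and $\nu=1$. With $D_1=3+4a+2\kappa^2-2ib$, Lemma \ref{lem:loc} gives $\hat s=(3-2a+4ib)/D_1$ and $\vartheta=2\kappa^2/D_1$. Put $Y=18+12a+8\kappa^2$. Expansion shows that
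\[
|D_1|^2(1-|\hat s|^2)=2aY+4\kappa^4,\qquad|D_1|^2\Im\hat s=bY .
\]
Therefore $R^2-|\hat s-i\tau|^2=2\kappa^2(Y+2a\kappa^2)/(a|D_1|^2)>0$. From $|D_1|\le3+4a+2\kappa^2+2b^2/(3+4a)$ we get
\[
(a+2)|D_1|\le Y+2a\kappa^2-(12+a+4b^2)+\tfrac43b^2\le Y+2a\kappa^2 .
\]
It follows that
\[
d(\hat s)\ge\frac{R^2-|\hat s-i\tau|^2}{2R}\ge\frac{\kappa(a+2)}{|D_1|},\qquad
\frac{|\vartheta|}{d(\hat s)}\le\frac{2\kappa}{a+2}.
\]
Since $G_0(2-x)=x(1-x/2)^2\le xe^{-x}$, the last two bounds in \eqref{yq} give
\[
0\le\Re Q\le Q_0(\kappa)+\frac{\kappa^2e^{-2\kappa}}{(\kappa+1)^2},\qquad
0\le\Im Q\le\frac{b\kappa^2}{(\kappa+a)(\kappa+1)^2}.
\]
The assumption means $b\le1$. Hence $\kappa+1\le a+2$ and $2\kappa^2\le(a+2)(\kappa+a)$. Using \eqref{Q0} and $(\kappa+1)^2\ge4\kappa$, we obtain
\[
\frac{2\kappa}{a+2}\Re Q\le\frac4{15}+\frac14\kappa^{3/2}e^{-2\kappa}\le\frac4{15}+\frac1{25},\qquad
\frac{2\kappa}{a+2}\Im Q\le\frac14 .
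\]
Here we used that $\kappa^{3/2}e^{-2\kappa}$ is largest at $\kappa=3/4$. Finally $(23/75)^2+(1/4)^2<(2/5)^2$ and $2(1+\rho)/(1-\rho)<9$.
\end{proof}

\section{Two-level Algorithms for Nonsymmetric and Time-dependent Operators}\label{sec:gen}

We now assume only that, for some Euclidean norm $|\cdot|_V$ on $X$, some $M\ge1$, and all $t$,
\begin{equation}\label{ell}
(A(t)v,v)\ge|v|_V^2,\qquad|(A(t)v_1,v_2)|\le M|v_1|_V|v_2|_V .
\end{equation}
For conforming discretizations of a coercive convection-diffusion operator, the ellipticity ratio $M$ does not depend on the mesh. Let $|v|_\sigma^2=|v|_V^2+\sigma|v|^2$, and let $|\cdot|_*$ be the dual norm. We write $\|\cdot\|_0$, $\|\cdot\|_V$, $\|\cdot\|_\sigma$ and $\|\cdot\|_*$ for the $L^2$ norms in time of $|\cdot|$, $|\cdot|_V$, $|\cdot|_\sigma$ and $|\cdot|_*$. The sign $\lesssim$ hides absolute constants only.

Fix an integer $r\ge1$ and put $\ell=\sqrt\gamma\,\log(r+2)$. If $H_j\le3\ell$, then $I_j$ is an \emph{active} cell. Otherwise $I_j$ consists of two active end cells of length $\ell$ and one \emph{passive} middle cell. Let $W$ be the polynomials of degree at most $r$ on active cells, and $W=\{0\}$ on passive cells. This gives at most $2(r+1)$ functions of time per subdomain, whatever the value of $\gamma$. We also allow active cells to be divided further, in any way, into smaller active cells.

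Let $\omega$ be such that
\[
\bigl|\bigl((A(t)-A(t'))v_1,v_2\bigr)\bigr|\le\omega|v_1|_V|v_2|_V
\quad\text{whenever $t$ and $t'$ lie in the same active cell},
\]
and set
\[
\varepsilon=M\sqrt{\frac{\log(r+2)}{r+1}}+\sqrt M\,\omega .
\]
On an active cell write $L=L_0+L_1$, where $L_0$ has $A$ frozen at one point of the cell. Then $\|L_1w\|_*\le\omega\|w\|_\sigma$. On passive cells put $L_1=0$. Let $P$ be the $L^2$ projection onto $\W$. It acts on the time variable only, so it is orthogonal in all four norms above.

\begin{lemma}\label{lem:trace}
Assume \eqref{ell} and $\omega\le1$. If $e$ solves $Le=0$ on each subdomain, then $|(e-Pe)_\OUT|\lesssim\varepsilon\|e\|_\sigma$.
\end{lemma}
\begin{proof}
In (I)--(III) we work on one active cell $(0,h)$, and all norms are taken over this cell. Note that $\sigma h\le3\log(r+2)$. We treat the first component. The second is handled by reversing time and replacing $A$ by $A^\top$.

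(I) \emph{Two trace estimates.} Bounds of this type are familiar from $hp$ discontinuous Galerkin methods \cite{HSS}. Let $y\in H^1(0,h;X)$ and $z=y-Py$. The Legendre polynomials are the eigenfunctions of $-(t(h-t)\,\cdot\,')'$, with eigenvalues $l(l+1)$. Hence, in any Euclidean norm,
\[
\int_0^h|z|^2\le(r+1)^{-2}\int_0^ht(h-t)|y'|^2 .
\]
Since $t(Py)'$ has degree at most $r$, integrating $(t|z|^2)'$ gives
\[
h|z(h)|^2=\int_0^h|z|^2+2\int_0^ht\,(z,y').
\]
Apply the Cauchy--Schwarz inequality, first in $|\cdot|$ and then in the pair $|\cdot|_\sigma$, $|\cdot|_*$. This yields
\begin{equation}\label{tr}
|z(h)|^2\le\frac3{r+1}\int_0^ht|y'|^2,\qquad|z(h)|^2\le3\|y\|_\sigma\|y'\|_* .
\end{equation}

(II) \emph{Regularity for a frozen operator $A_0$.} We show that $y'+A_0y=\phi$ implies
\begin{equation}\label{reg}
\int_0^ht|y'|^2\lesssim M^2\bigl(\|y\|_V^2+h\|\phi\|_0^2\bigr).
\end{equation}
Write $y=y_1+y_2$, where $y_2'+A_0y_2=\phi$ and $y_2(0)=0$. Testing with $y_2$ gives $|y_2(t)|\le\sqrt h\|\phi\|_0$ and $\|y_2\|_V^2\le h\|\phi\|_0^2$.

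For $y_2'$ we use de Simon's Fourier argument \cite{dS}. Extend $\phi$ by zero, and continue $y_2$ to the decaying solution on $\mathbb R$ that vanishes for $t<0$. Then $(i\xi+A_0)\hat y_2=\hat\phi$. Take the Hermitian product with $\hat y_2$. The real part gives $|\hat y_2|_V^2\le|\hat\phi||\hat y_2|$. The imaginary part then gives $|\xi||\hat y_2|\le(1+M)|\hat\phi|$. Thus $\|y_2'\|_0\le(1+M)\|\phi\|_0$.

The function $v=y_1'=-A_0y_1$ satisfies $v'=-A_0v$. Therefore
\[
\|tv\|_V^2\le-\int_0^ht^2(v',v)\le\int_0^ht|v|^2=-\int_0^ht\,(A_0y_1,v)\le M\|y_1\|_V\|tv\|_V .
\]
Hence $\int_0^ht|y_1'|^2\le M^2\|y_1\|_V^2$, and \eqref{reg} follows.

(III) \emph{Active cells.} Write $e=e_1+e_2$, where $e_2$ has zero inflow and $L_0e_2=-L_1e$. Then $L_0e_1=0$. Test the equation for $e_2$ with $e_2+\Theta e_2$. By \eqref{id}, $\|e_2\|_\sigma\le\sqrt2\,\omega\|e\|_\sigma$. The equation itself then gives $\|e_2'\|_*\lesssim M\omega\|e\|_\sigma$. By the second estimate in \eqref{tr},
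\[
|(e_2-Pe_2)_\OUT|^2\lesssim M\omega^2\|e\|_\sigma^2 .
\]
For $e_1=(y,q)$, apply \eqref{reg} with $\phi=-\sigma q$ and the first estimate in \eqref{tr}. As $\|e_1\|_\sigma\le3\|e\|_\sigma$,
\[
|(e_1-Pe_1)_\OUT|^2\lesssim\frac{M^2(1+\sigma h)}{r+1}\|e\|_\sigma^2\lesssim\varepsilon^2\|e\|_\sigma^2 .
\]

(IV) \emph{Passive cells.} Write $e=(y,q)$ on $I_j$ and put $\Phi=\frac12(|y|^2-|q|^2)+(y,q)$. Then $|\Phi|\le|e|^2/\sqrt2$, and $-\Phi'\ge|e|_\sigma^2$ by \eqref{id}. Let $E(x)$ be the integral of $|e|_\sigma^2$ over $(T_{j-1}+x,T_j-x)$. We obtain
\[
E(x)\le\Phi(T_{j-1}+x)-\Phi(T_j-x)\le-\frac{E'(x)}{\sqrt2\,\sigma},
\qquad\text{so}\qquad E(\ell)\le\frac{E(0)}{r+2}.
\]
The passive cell has length $h>1/\sigma$, and $|e'|_*\le(M+1)|e|_\sigma$. At either end of this cell,
\[
|e|^2\le\frac1h\int|e|^2+2\int|(e,e')|\le(2M+3)E(\ell)\lesssim\varepsilon^2E(0).
\]
Summing over all cells completes the proof.
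\end{proof}

By two-color MSN we mean the order that visits all odd subdomains first and then all even ones.

\begin{theorem}\label{thm:gen}
There is an absolute constant $C$ with the following property. Assume \eqref{ell}, use the coarse space of this section, and suppose that
\[
\rho:=C\Bigl(M\sqrt{\frac{\log(r+2)}{r+1}}+\sqrt M\,\omega\Bigr)<1 .
\]
Then, for all $\gamma>0$, all $T>0$ and all partitions, two-level ASN and two-level two-color MSN satisfy $\|e^{k+1}\|_\sigma\le\rho\,\|e^k\|_\sigma$ for all $k\ge0$.
\end{theorem}
\begin{proof}
We take $C\ge1$, so that $\omega\le1$. Put $\tr{w}^2=\|w\|_\sigma^2+\frac12[w]^2$, and define $\tr{w}_D$ in the same way from $[w]_D$. Lemma \ref{lem:coer} and the parallelogram law give
\begin{equation}\label{stab}
\tr{w}^2\le B(w,w+\Theta w),\qquad\tr{w+\Theta w}=\sqrt2\,\tr{w},
\end{equation}
and likewise for $B_D$. If $Pz=0$ and $\phi\in\W$, integration by parts on each cell gives
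\begin{equation}\label{orth}
B(z,\phi)=(z_\OUT,\phi_\OUT-\Pi^\top\phi_\IN)+\int_0^T(L_1z,\phi),
\quad\text{so}\quad
|B(z,\phi)|\lesssim\bigl(|z_\OUT|+\omega\|z\|_\sigma\bigr)\tr{\phi}.
\end{equation}
Here we used \eqref{jump} and the invariance of $\W$ under differentiation. The same bound holds for $B_D$ with $\tr{\phi}_D$.

Let $e=e^k$, let $\tilde e$ be the error after the coarse correction, and let $e^+$ be the error after the additive subdomain step. Then $B(\tilde e,\phi)=0$ for $\phi\in\W$, and
\begin{equation}\label{new}
Le^+=0,\qquad e^+_\IN=\Pi_De^+_\OUT+\Pi_\Gamma\tilde e_\OUT .
\end{equation}
Put $z=e-Pe$ and $z^+=e^+-Pe^+$. We have $\tilde e=z+\theta$ and $e^+=z^++\theta^+$ with $\theta,\theta^+\in\W$. Let $\eta=\varepsilon(\|e\|_\sigma+\|e^+\|_\sigma)$. By Lemma \ref{lem:trace},
\[
|z_\OUT|+|z^+_\OUT|+\omega\|e\|_\sigma+\omega\|e^+\|_\sigma\lesssim\eta .
\]

We first bound $\theta^+$. For $\phi\in\W$ we have $B(\theta,\phi)=-B(z,\phi)$. Hence $\tr{\theta}\lesssim\eta$ by \eqref{stab} and \eqref{orth}. By \eqref{new},
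\[
B_D(e^+,\phi)=(\Pi_\Gamma\tilde e_\OUT,\phi_\IN)=B_D(\tilde e,\phi)-B(\tilde e,\phi)=B_D(\tilde e,\phi)\qquad(\phi\in\W).
\]
Thus $\chi=\theta^+-\theta$ satisfies $B_D(\chi,\phi)=B_D(z-z^+,\phi)$ for $\phi\in\W$. It follows that $\tr{\chi}_D\lesssim\eta$, and so $\|\theta^+\|_\sigma\lesssim\eta$.

We next bound $z^+$. Rearranging \eqref{new} gives
\[
z^+_\IN=\Pi_Dz^+_\OUT+\Pi_\Gamma z_\OUT-(\theta_\IN-\Pi\theta_\OUT)-(\chi_\IN-\Pi_D\chi_\OUT),
\]
so $|z^+_\IN|\lesssim\eta$ by \eqref{jump}. Test $Le^+=0$ on each cell with $z^++\Theta z^+$. On active cells $L_0\theta^+$ is a polynomial of degree at most $r$ and drops out. On passive cells $\theta^+=0$. Hence \eqref{id} yields
\[
\|z^+\|_\sigma^2\le|z^+_\IN|^2+|z^+_\OUT|^2+\sqrt2\,\omega\|\theta^+\|_\sigma\|z^+\|_\sigma ,
\]
and $\|z^+\|_\sigma\lesssim\eta$. We have shown that $\|e^+\|_\sigma\le C_0\varepsilon(\|e\|_\sigma+\|e^+\|_\sigma)$ with an absolute constant $C_0$. If $C\ge2C_0$, then $C_0\varepsilon<1/2$ and $\|e^+\|_\sigma\le2C_0\varepsilon\|e\|_\sigma$. This proves the claim for ASN, and shows that $\eta\le2\varepsilon\|e\|_\sigma$.

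Two-color MSN produces the error $e^++v$, where $v=0$ on the odd subdomains. On the even ones $Lv=0$, and the inflow $g$ at their ends consists of entries of
\[
\Pi_\Gamma(e^+-\tilde e)_\OUT=\Pi_\Gamma(z^+-z+\chi)_\OUT .
\]
Since $|\Pi_\Gamma\chi_\OUT|\le[\chi]_D$, we have $|g|\lesssim\eta$. Moreover $|B_D(v,\phi)|\le|g|\,[\phi]_D$ for every broken $\phi$. Now \eqref{stab} gives $\|v\|_\sigma\lesssim\varepsilon\|e\|_\sigma$. Enlarging $C$ completes the proof.
\end{proof}

If $A$ is constant on each subdomain, then $\omega=0$. In that case $O(M^2\log(M+1))$ coarse functions per subdomain give the factor $1/2$, however large the skew part of $A$ is. If $A(t)$ is uniformly continuous in the norm that defines $\omega$, the same conclusion holds once $\min(\max_jH_j,\ell)$ is below a threshold. This threshold depends only on $M$ and the modulus of continuity.

\section{Examples and Lower Bounds}\label{sec:ex}

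Both examples are scalar, with $A=\lambda>0$ and one cell per subdomain.

\textbf{Example 1.} \emph{The coarse space must depend on $\gamma$.} Fix a partition with $K\ge2$ and any spaces $W$ that do not depend on $\gamma$. This includes $W=\{0\}$ and the linear space. The recursion \eqref{rec} remains valid, with each $\hat s_j$ a real $2\times2$ matrix. Test the local Galerkin problem with $\Theta c$. By Lemma \ref{lem:coer} and the equivalence of norms on $W$,
\[
\sigma\int_{I_j}|c|^2=(g,(\Theta c)_\IN)\le C_W|g|\Bigl(\int_{I_j}|c|^2\Bigr)^{1/2}.
\]
Hence $\hat s_j\to0$ as $\gamma\to0$, while $s_j\to i$ by \eqref{exact}. The ASN iteration map therefore tends to $g\mapsto\Pi(ig)$. This map rotates the two values at each interface by a right angle, so it has eigenvalues $\pm i$. The spectral radius thus tends to one. In particular, one-level ASN admits no rate uniform in $\gamma$, and Theorem \ref{thm:lin} needs some restriction on $H_j/\sqrt\gamma$.

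\textbf{Example 2.} \emph{The factor $1/6$ is close to the best possible for the fitted space.} Take $\lambda=8$ and $H_j=1$, so that $a=4$, and let $\gamma\to\infty$. Then $s\to e^{-8}$ and $\hat s\to-5/51$. Choose $g_1^0=0$ and $g_j^0=(-1)^j$ for $j\ge2$. In the limit, ASN reads
\[
g_1^{k+1}=0,\qquad g_{j+1}^{k+1}=\hat s\,g_j^{k+1}+(s-\hat s)g_j^k .
\]
By induction on $k$, $(-1)^jg_j^k\to(-\rho_0)^k$ as $j\to\infty$, where
\[
\rho_0=\frac{s-\hat s}{1+\hat s}>\frac5{46}.
\]
Since $\|e^k\|^2$ is proportional to $\sum_j|g_j^k|^2$, we get $\|e^k\|/\|e^0\|\to\rho_0^k$ as $K\to\infty$. Any estimate $\|e^k\|\le C\rho^k\|e^0\|$ for ASN that is uniform in $k$, $K$ and $\gamma$ must therefore have $\rho>5/46>0.108$.

\section{Conclusions}\label{sec:con}

For constant symmetric positive semidefinite operators, two fitted coarse functions per subdomain give the non-overlapping Schwarz algorithms in time a convergence factor bounded by an absolute constant. The best uniform factor of the additive algorithm lies between $5/46$ and $1/6$. For coercive operators that vary little on each coarse cell, uniform contraction holds with a polynomial degree that depends only on the ellipticity ratio.

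The analysis is continuous in time. It assumes exact subdomain solves and an exact coarse solve at full spatial resolution. It does not cover the leapfrog discretization or the overlapping algorithms tested in \cite{LW}.

\begin{thebibliography}{99}
\bibitem{BS} A.~T. Barker, M. Stoll, Domain decomposition in time for PDE-constrained optimization, Comput. Phys. Commun. 197 (2015) 136--143.
\bibitem{BSM} A. Bouillon, G. Samaey, K. Meerbergen, Diagonalization-based preconditioners and generalized convergence bounds for ParaOpt, arXiv:2304.09235.
\bibitem{dS} L. de Simon, Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine, Rend. Sem. Mat. Univ. Padova 34 (1964) 205--223.
\bibitem{GHS} M.~J. Gander, L. Halpern, K. Santugini, Discontinuous coarse spaces for DD-methods with discontinuous iterates, in: Domain Decomposition Methods in Science and Engineering XXI, Springer, 2014.
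\bibitem{GK} M.~J. Gander, F. Kwok, Schwarz methods for the time-parallel solution of parabolic control problems, in: Domain Decomposition Methods in Science and Engineering XXII, Springer, 2016, 207--216.
\bibitem{GKS} M.~J. Gander, F. Kwok, J. Salomon, ParaOpt: a parareal algorithm for optimality systems, SIAM J. Sci. Comput. 42 (2020) A2773--A2802.
\bibitem{GL} M.~J. Gander, L.-D. Lu, Non-overlapping Schwarz methods in time for parabolic optimal control problems, arXiv:2408.12512.
\bibitem{GV} M.~J. Gander, S. Vandewalle, Analysis of the parareal time-parallel time-integration method, SIAM J. Sci. Comput. 29 (2007) 556--578.
\bibitem{Hei} M. Heinkenschloss, A time-domain decomposition iterative method for the solution of distributed linear quadratic optimal control problems, J. Comput. Appl. Math. 173 (2005) 169--198.
\bibitem{HSS} P. Houston, C. Schwab, E. S\"uli, Discontinuous $hp$-finite element methods for advection-diffusion-reaction problems, SIAM J. Numer. Anal. 39 (2002) 2133--2163.
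\bibitem{Kw} F. Kwok, On the time-domain decomposition of parabolic optimal control problems, in: Domain Decomposition Methods in Science and Engineering XXIII, Springer, 2017, 55--67.
\bibitem{KST} F. Kwok, J. Salomon, D.~N. Tognon, Convergence of ParaOpt for general Runge--Kutta time discretizations, preprint.
\bibitem{LW} J. Liu, Z. Wang, Efficient time domain decomposition algorithms for parabolic PDE-constrained optimization problems, arXiv:1612.09210.
\bibitem{LV} L.-D. Lu, T. Vanzan, Weak scalability of time parallel Schwarz methods for parabolic optimal control problems, arXiv:2603.07768.
\bibitem{PSW} J.~W. Pearson, M. Stoll, A.~J. Wathen, Regularization-robust preconditioners for time-dependent PDE-constrained optimization problems, SIAM J. Matrix Anal. Appl. 33 (2012) 1126--1152.
\bibitem{RST} H.-G. Roos, M. Stynes, L. Tobiska, Robust Numerical Methods for Singularly Perturbed Differential Equations, 2nd ed., Springer, 2008.
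\bibitem{Th} V. Thom\'ee, Galerkin Finite Element Methods for Parabolic Problems, 2nd ed., Springer, 2006.
\end{thebibliography}
\end{document}
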